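\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title[Global costs and the horizon]{Knowing the Horizon Matters in
  Regret Minimization with Global Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{online learning; regret minimization; global cost; load
  balancing; unknown horizon}

\begin{document}

\begin{abstract}
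We determine the minimax regret of stochastic online load balancing, in
which a decision maker splits work between $d$ machines with i.i.d.\
loss vectors and competes with the best fixed allocation in hindsight.
Even-Dar, Mannor and Mansour gave logarithmic guarantees for this
problem. For the makespan, we prove that the expected positive part of
the regret has optimal order $\sqrt{\log(T/d)}$ when the horizon $T$ is
known, and $(T/d)^{1/4}$ when it is not. For $\ell^p$ norms with
$1<p<\infty$, the optimal order is $\sqrt{\log(T/d^{1-1/p})}$ in both
cases. These bounds hold uniformly over all loss distributions and
decrease with $d$. We finally consider arbitrary loss sequences, and
show that if the optimal makespan $m$ is announced in advance, the
minimax regret is of order $\log m$, whatever the number of machines.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about regret minimization with a global cost, a model of
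load balancing introduced by Even-Dar, Kleinberg, Mannor and Mansour
\cite{ekmm}. At each stage, a decision maker splits one unit of work
between $d$ machines, and only then learns the loss per unit of work of
each machine. Every machine thus accumulates a \emph{load}. The cost to
be minimized is a norm of the final load vector, typically its largest
coordinate (the \emph{makespan}) or its $\ell^p$ norm. The \emph{regret}
compares this cost with that of the best fixed allocation in hindsight.
The $\ell^1$ norm gives back prediction with expert advice. For the
other norms, the cost is not a sum over stages.

Against arbitrary losses, a regret of order $\sqrt T\log d$ was obtained
for the makespan in \cite{ekmm}. It was lowered to $\sqrt{T\log d}$ in
\cite{rst}, and then achieved by explicit algorithms in
\cite{lht,kwon}; the latter paper also covers $\ell^p$ norms. For
general vector costs, sublinear regret is impossible \cite{ks}.

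We mainly study the \emph{stochastic} version of the problem, due to
Even-Dar, Mannor and Mansour \cite{emm}. The loss vectors are then
i.i.d., with arbitrary correlations between machines. These authors
showed that always using the least loaded machine gives a regret of
order $\sqrt T$, and they designed algorithms with logarithmic regret
for the makespan and for $\ell^p$ norms. For a makespan guarantee that
holds at every stage, the best order we know of is $T^{1/3}$ up to
logarithmic factors, which we recall from the same paper. We know of no
matching lower bound and of no later improvement for this model. Three
questions therefore remain: the optimal order in $T$, the dependence on
$d$ and on the distribution, and whether the horizon has to be known. We
answer all three.

Our starting point is the work of Kwon and Perchet \cite{kp} on sparse
outcomes, from which we take two ideas. With sparse \emph{gains}, they
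remove the dimension from the regret by measuring outcomes in a norm of
finite exponent instead of the sup norm. With sparse \emph{losses}, they
bound the loss of the best decision by an average and insert this into a
small-loss bound, which yields a regret decreasing in $d$. We make no
sparsity assumption, but both mechanisms are present in load balancing.
The load added in one stage is a convex combination of $1$-sparse
vectors, and it is a gain vector for a fictitious player who looks for
the most loaded machine. Besides, the optimal makespan is at most $T/d$,
by comparison with the uniform allocation. We accordingly prove bounds
which depend only on the size of the optimal cost. The dimension enters
at the end, through $T/d$.

\subsection{Summary of Results}

For the makespan, suppose that the last stage is only known to lie
between $T-N$ and $T$. Theorems~\ref{thm:up} and~\ref{thm:low} show that
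the minimax regret is of order
\[ \sqrt{\log(T/d)}+(N/d)^{1/4}. \]
The algorithm does not know the distribution, while the lower bound
holds even if it is known. Going from $N=0$ to $N=T$ thus changes the
regret from $\sqrt{\log(T/d)}$ to $(T/d)^{1/4}$. With expert advice, in
contrast, the doubling trick makes the horizon worth only a constant
factor. (A cost of horizon uncertainty is also known in online resource
allocation \cite{bkk}.)

For $\ell^p$ norms with $1<p<\infty$, Theorems~\ref{thm:upp}
and~\ref{thm:lowp} give the order $\sqrt{\log(T/d^{1-1/p})}$ for every
$N$.

Against arbitrary losses, Nature can end the game at any time by playing
zero losses, so the analogue of a known horizon is a known optimal
makespan $m$. Theorems~\ref{thm:upadv} and~\ref{thm:lowadv} show that
the minimax regret is then of order $\log m$. Figure~\ref{fig} collects
these rates.

\renewcommand{\arraystretch}{1.7}
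\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Makespan & $\ell^p$ norm, $1<p<\infty$\\ \hline
Stochastic, known horizon & $\sqrt{\log(T/d)}$ &
  $\sqrt{\log(T/d^{1-1/p})}$\\ \hline
Stochastic, unknown horizon & $(T/d)^{1/4}$ &
  $\sqrt{\log(T/d^{1-1/p})}$\\ \hline
Non-stochastic, known optimum $m$ & $\log m$ & not studied here\\ \hline
\end{tabular}
\caption{Minimax rates. Each is both an upper and a lower bound.}
\label{fig}
\end{figure}

\subsection{Model and Notation}

Fix $d\geq2$ and $p\in(1,\infty]$, and define $q\in[1,\infty)$ by
$1/p+1/q=1$. We write $\Delta_d$ for the simplex of $\R^d$ and $\odot$
for the coordinatewise product. Coordinates are written as superscripts
when a vector carries a time index. \emph{The constants hidden in
$\lesssim$, $\gtrsim$ and $O(\cdot)$ depend on $p$ only.}

At stage $t\geq1$, the decision maker chooses $x_t\in\Delta_d$, possibly
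at random, and then observes $\ell_t\in[0,1]^d$. Set
\[ \Lambda_t=\sum_{s\leq t}x_s\odot\ell_s,\qquad
   L_t=\sum_{s\leq t}\ell_s,\qquad
   C(L)=\min_{a\in\Delta_d}\|a\odot L\|_p. \]
The regret is $R_t=\|\Lambda_t\|_p-C(L_t)$. If $L$ has positive
coordinates, H\"older's inequality gives the optimal value and the
optimal allocation:
\[ C(L)=\Big(\sum_iL_i^{-q}\Big)^{-1/q},\qquad
   a(L)_i=\big(C(L)/L_i\big)^q. \]
By the first-order conditions, $a(L)$ also attains the minimum in
\begin{equation}\label{eq:var}
C(L)=\min_{a\in\Delta_d}\sum_ia_i^{1+1/q}L_i,
\end{equation}
and both sides vanish if $L$ has a zero coordinate. Hence $C$ is
continuous, nondecreasing, homogeneous and superadditive. It satisfies
$C(L)\leq\min_iL_i$ and $C(L+\one)\leq C(L)+1$. Superadditivity and the
triangle inequality show that the regret over consecutive time intervals
is at most the sum of the regrets on each of them.

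The uniform allocation costs at most $d^{-1/q}$ per stage, so that
\begin{equation}\label{eq:n}
C(L_t)\leq n:=Td^{-1/q}\qquad\text{for all }t\leq T.
\end{equation}

In Sections~\ref{sec:makespan} and~\ref{sec:lp}, unless stated
otherwise, the $\ell_t$ are i.i.d.\ with mean $\mu$. The regret can be
negative. We evaluate its positive part $R_t^+$, so that lucky sample
paths do not pay for unlucky ones. For integers $0\leq N\leq T$, the
minimax regret is
\[ v^{p,d}_{T,N}=\inf_{\text{strategies}}\ \sup_{\text{distributions}}\
   \max_{T-N\leq t\leq T}\E\big[R_t^+\big]. \]
When $\mu$ has positive coordinates, we set
\[ h=C(\mu)\leq d^{-1/q},\qquad w_i=h/\mu_i,\qquad a^*_i=a(\mu)_i=w_i^q. \]
Then $\|w\|_q=1$. H\"older's inequality and \eqref{eq:var} give, for all
$\Lambda,L\in\R_+^d$,
\begin{equation}\label{eq:lin}
\|\Lambda\|_p\geq\langle w,\Lambda\rangle,\qquad
C(L)\leq\langle w,a^*\odot L\rangle.
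\end{equation}

\section{When the Cost is the Makespan}\label{sec:makespan}

The auxiliary statements of this section are given for every $p$, since
Section~\ref{sec:lp} uses them again.

\subsection{A Dimension-Free Mirror Descent Algorithm}

Estimates of $\mu$ become reliable only when the optimal cost reaches a
level of order $\log n$, and we can afford a regret of order
$\sqrt{\log n}$ until then. We therefore need a small-loss bound without
any factor depending on $d$.

\begin{proposition}\label{prop:warm}
For every $m\geq1$, there is a deterministic strategy such that, against
any sequence of losses, $R_t\lesssim\sqrt m$ at every stage where
$C(L_t)\leq m$.
\end{proposition}

The strategy is built on the regularized leader for \eqref{eq:var}. Set
\[ M_t=\one+L_t,\quad H_t=C(M_t),\quad a_t=a(M_{t-1}),\quad
   g_t=\sum_i(a_t^i)^{1+1/q}\ell_t^i,\quad G_t=\sum_{s\leq t}g_s. \]

\begin{lemma}\label{lem:leader}
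\begin{enumerate}[(i)]
\item $G_t\leq C(L_t)+O\big(\log(2+C(L_t))\big)$.
\item Let $f_1,\dots,f_d:\R_+\to\R_+$ be continuous and strictly
increasing. One can choose $x_t\in\Delta_d$, before seeing $\ell_t$, so
that
\[ \sum_if_i(x_t^i)\,x_t^i\,\ell_t^i\leq
   \big\|(f_i(x_t^i))_i\big\|_q\;g_t. \]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the be-the-leader argument \cite{kv}. By \eqref{eq:var},
\[ H_t-H_{t-1}\geq\sum_i(a_{t+1}^i)^{1+1/q}\ell_t^i. \]
Since $H_{t-1}\leq H_t$, we have
$(a_t^i/a_{t+1}^i)^{1+1/q}\leq(1+1/M_{t-1}^i)^{q+1}\leq
1+2^{q+1}/M_{t-1}^i$. Moreover
$M_{t-1}^i\geq\max(1,H_{t-1})\geq(1+H_t)/3$. Therefore
\[ g_t\leq H_t-H_{t-1}+3\cdot2^{q+1}\log\frac{1+H_t}{1+H_{t-1}}. \]
We sum these inequalities and use $H_t\leq C(L_t)+1$.

(ii) Each map $u\mapsto uf_i(u)$ is an increasing bijection of $\R_+$.
By continuity, there are $\lambda>0$ and $x\in\Delta_d$ such that
$f_i(x_i)x_i=\lambda(a_t^i)^{1+1/q}$ for all $i$. For $x_t=x$, the
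left-hand side of (ii) equals $\lambda g_t$. Finally, by H\"older's
inequality,
\[ \lambda^{\frac q{q+1}}=\sum_i\big(f_i(x_i)^q\big)^{\frac1{q+1}}
   x_i^{\frac q{q+1}}\leq\|(f_i(x_i))_i\|_q^{\frac q{q+1}}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm} for $p=\infty$]
As in the approachability constructions of \cite{abh,lht,kwon}, we
respond to an auxiliary learner, which here receives the gain vectors
$y_t=x_t\odot\ell_t$. We give it the Euclidean regularizer, which is the
choice of \cite{kp} for $1$-sparse gains. Let $z_1$ be uniform, and let
$z_{t+1}$ be the Euclidean projection of $z_t+\eta y_t$ on $\Delta_d$.
Every vertex of $\Delta_d$ is within distance $1$ of $z_1$, so the bound
for projected gradient ascent \cite{zink} reads
\[ \|\Lambda_t\|_\infty\leq\frac1{2\eta}+\sum_{s\leq t}
   \Big(\langle z_s,y_s\rangle+\frac\eta2\|y_s\|_2^2\Big). \]
Choose $x_s$ by Lemma~\ref{lem:leader}(ii) with $f_i(u)=z_s^i+\eta u$.
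The term of index $s$ is then at most
\[ \sum_i(z_s^i+\eta x_s^i)x_s^i\ell_s^i\leq\|z_s+\eta x_s\|_1\,g_s
   =(1+\eta)g_s. \]
Thus $\|\Lambda_t\|_\infty\leq(1+\eta)G_t+1/(2\eta)$. The result follows
from Lemma~\ref{lem:leader}(i) and the choice $\eta=m^{-1/2}$.
\end{proof}

The case $p<\infty$ is proved in Section~\ref{sec:lp}.

\subsection{Upper Bound on the Regret}

\begin{theorem}\label{thm:up}
For all $d\geq2$, $T\geq2d$ and $0\leq N\leq T$,
\[ v^{\infty,d}_{T,N}\lesssim\sqrt{\log(T/d)}+(N/d)^{1/4}. \]
\end{theorem}

The strategy proceeds by blocks, each of which corrects the imbalance
left by the previous one. We take this principle from \cite{emm}. Two
facts lead to the optimal rate. The estimation error on a block can be
bounded in terms of $h$ alone, and the costs of $J$ corrections form a
martingale of size $\sqrt J$.

For an interval $I$ of $k$ stages, define the relative error
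\[ \eps(I)=\max_i\ \max_{t\in I}\ \frac1{k\mu_i}
   \Big|\sum_{s\in I,\,s\leq t}(\ell_s^i-\mu_i)\Big|. \]

\begin{lemma}\label{lem:conc}
For $u>0$, $\P[\eps(I)>u]\leq2\exp\big(q-hk\min(u,u^2)/3\big)$. In
particular, if $hk\geq1$, then $\E[\eps(I)^2]\lesssim1/(hk)$.
\end{lemma}

\begin{proof}
Let $c=hk\min(u,u^2)/3$. We may assume $c\geq q$. The multiplicative
Chernoff bound, combined with Doob's maximal inequality, bounds the
probability by $2\sum_ie^{-c/w_i}$. As $w_i\leq1$, we have
$c(1/w_i-1)\geq q\log(1/w_i)$, that is, $e^{-c/w_i}\leq w_i^qe^{-c}$.
The identity $\|w\|_q=1$ now replaces the factor $d$ of the usual union
bound. The second claim follows by integration.
\end{proof}

\subsubsection{Block strategies}

Let $n\geq2$ and $m=c_0\log n$, where $c_0$ is a large enough constant
depending only on $p$; in particular $m\geq2$. Let $\tau$ be the first
stage such that $C(L_\tau)\geq m$. A \emph{block strategy} follows
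Proposition~\ref{prop:warm}, with parameter $9m$, up to stage $2\tau$.
We set $I_0=\{\tau+1,\dots,2\tau\}$ and $T_0=\tau$. The later stages are
cut into consecutive blocks $I_1,I_2,\dots$, whose lengths depend on the
losses only through $\tau$ and satisfy
\begin{equation}\label{eq:len}
T_j\geq\tau,\qquad T_{j-1}/4\leq T_j\leq2T_{j-1}.
\end{equation}
On $I_j$, $j\geq1$, the strategy plays a constant allocation $\xi_j$,
computed from the losses of $I_0,\dots,I_{j-1}$.

If some $\mu_i$ is zero, then $\tau=\infty$ almost surely and
$R_t\lesssim\sqrt m$ for all $t$. We assume from now on that $\mu$ has
positive coordinates, and we extend the loss sequence beyond $T$. Let
$\nu_j$ be the empirical mean of the losses on $I_j$, and set
\[ \eps_j=\eps(I_j),\quad\eps_{-1}=0,\quad
   \cG_j=\{\eps_0,\dots,\eps_j\leq1/100\},\quad
   \delta_j=\max_i|\xi_j^i/a^*_i-1|. \]
We say that $\tau$ is \emph{typical} if $m/2\leq h\tau\leq4m$. This
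implies $T/\tau\leq n$. For a stage $t>2\tau$, let $J$ be the index of
its block, and set
\[ t'=t-2\tau,\quad\Lambda'=\Lambda_t-\Lambda_{2\tau},\quad
   L'=L_t-L_{2\tau},\quad
   D_t=\|\Lambda'\|_p-\langle w,\Lambda'\rangle\geq0. \]

We also need the power means
$\cM_r(X)=(\sum_ia^*_iX_i^r)^{1/r}$ of a vector $X\in\R_+^d$, which lie
between $\min_iX_i$ and $\max_iX_i$. For $r=-q$, or $r=p<\infty$,
\begin{equation}\label{eq:means}
\max_i|X_i-t'|\leq E\quad\Longrightarrow\quad
|\cM_r(X)-\cM_1(X)|\lesssim\min(E,E^2/t').
\end{equation}
Indeed, the difference is always at most $2E$. When $E\leq t'/2$, a
second-order Taylor expansion around $t'\one$ gives the bound
$O(E^2/t')$.

\begin{lemma}\label{lem:block}
Consider a block strategy such that
$\delta_j\lesssim\eps_{j-1}+\eps_{j-2}$ on $\cG_{j-1}$, for all
$j\geq1$. It can be modified so that, for all $t\leq T$,
\[ \E[R_t^+]\lesssim\sqrt m+
   \max_\tau\Big(\sqrt J+\E\big[D_t\one_{\cG_J}\,\big|\,\tau\big]\Big). \]
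Here $D_t$ refers to the unmodified strategy. The maximum is over the
typical values of $\tau$ with $2\tau<t$, and is zero if there are none.
\end{lemma}

\begin{proof}
The modification is to switch to the uniform allocation as soon as the
cost exceeds $2n$. The cost then stays below $3n+1\leq4n$. If the switch
occurs before $t$, the unmodified strategy has $R_t\geq n$ by
\eqref{eq:n}. Up to a factor $4$, it is thus enough to bound
$\E[\min(R_t^+,n)]$ for the unmodified strategy, and we may discard
events of probability at most $1/n$.

Let $k=\lceil m/h\rceil$, so that $m\leq hk\leq2m$. By
Lemma~\ref{lem:conc} and the choice of $c_0$, we may assume
$\eps(\{1,\dots,4k\})\leq1/16$. Monotonicity and homogeneity of $C$ then
give $|C(L_s)-hs|\leq hk/4$ for $s\leq4k$. It follows that
$\tau\leq2k$, that $\tau$ is typical, and that $C(L_{2\tau})\leq9m$.
Hence $R_s\lesssim\sqrt m$ for all $s\leq2\tau$.

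It remains to bound the regret on the stages $2\tau+1,\dots,t$. For this
we condition only on a typical value of $\tau$. The later losses are
still i.i.d., and the blocks are deterministic. Since
$J+1\leq T/\tau\leq n$ and $hT_j\geq m/2$, Lemma~\ref{lem:conc} allows
us to discard the complement of $\cG_J$. We decompose
\[ \|\Lambda'\|_p-C(L')=D_t
   +\Big(\langle w,a^*\odot L'\rangle-C(L')\Big)
   +\sum_{s=2\tau+1}^t\langle x_s-a^*,w\odot\ell_s\rangle. \]

With $Y_i=L'_i/\mu_i$, the middle term equals
$h(\cM_1(Y)-\cM_{-q}(Y))\geq0$. If $ht'\leq1$, its expectation is at
most $h\,\E[\cM_1(Y)]=ht'\leq1$. Otherwise, by \eqref{eq:means}, it is
$O(ht'\eps(I)^2)$ with $I=\{2\tau+1,\dots,t\}$, and its expectation is
$O(1)$ by Lemma~\ref{lem:conc}.

In the last sum, multiply the terms with $s\in I_j$ by
$\one_{\cG_{j-1}}$, which changes nothing on $\cG_J$. We obtain
martingale increments, because $w\odot\mu=h\one$ and the coordinates of
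$x_s-a^*$ sum to zero. An increment in $I_j$ has absolute value at most
$\one_{\cG_{j-1}}\delta_j\langle a^*,w\odot\ell_s\rangle$, and the last
factor lies in $[0,1]$ and has mean $h$. The second moment of the sum is
therefore at most
\[ \sum_{j=1}^JhT_j\,\E\big[\delta_j^2\one_{\cG_{j-1}}\,\big|\,\tau\big]
   \lesssim J, \]
by \eqref{eq:len} and Lemma~\ref{lem:conc}. We conclude with the
Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:up}}

Here $q=1$, $w=a^*$ and $a^*_i\mu_i=h$. We write
$\osc(B)=\max_iB_i-\min_iB_i$.

\emph{The allocations.} Let $B_j$ be the load vector accumulated on
$I_1\cup\dots\cup I_j$, with $B_0=0$. We play the allocation which would
equalize the loads if the losses were equal to their last estimate:
\[ \xi_j^i=\frac{\zeta_j-B_{j-1}^i}{T_j\,\nu_{j-1}^i},
   \qquad\text{where $\zeta_j$ is such that }\sum_i\xi_j^i=1. \]
If this does not define a point of $\Delta_d$, we play uniformly. We
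show by induction on $j\geq1$ that
\begin{equation}\label{eq:ind}
\delta_j\leq35(\eps_{j-1}+\eps_{j-2})\ \text{ on }\cG_{j-1},\qquad
\osc(B_j)\leq4hT_j(\eps_j+\eps_{j-1})\ \text{ on }\cG_j.
\end{equation}
On $\cG_{j-1}$, the induction hypothesis and \eqref{eq:len} give
$\osc(B_{j-1})\leq16hT_j(\eps_{j-1}+\eps_{j-2})$, which also holds for
$j=1$. The average of the numbers $\zeta_j-B_{j-1}^i$ with weights
$a(\nu_{j-1})$ equals $T_jC(\nu_{j-1})$, and
$|C(\nu_{j-1})-h|\leq h\eps_{j-1}$. Therefore
\[ \Big|\frac{\xi_j^i}{a^*_i}-1\Big|
   =\frac{\mu_i}{\nu_{j-1}^i}
    \Big|\frac{\zeta_j-B_{j-1}^i}{hT_j}-\frac{\nu_{j-1}^i}{\mu_i}\Big|
   \leq\frac{2\eps_{j-1}+16(\eps_{j-1}+\eps_{j-2})}{1-\eps_{j-1}}. \]
This proves the first bound. In particular $\delta_j<1$, so the formula
does define a point of $\Delta_d$. The second bound follows from
$B_j^i=\zeta_j+T_j\xi_j^i(\nu_j^i-\nu_{j-1}^i)$ and
$\xi_j^i\mu_i\leq2h$.

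During the first $k$ stages of $I_J$, each machine receives a load
within $hT_J(\delta_J+2\eps_J)$ of $hk$. Hence, on $\cG_J$,
\[ D_t\leq\osc(\Lambda')\lesssim hT_J(\eps_J+\eps_{J-1}+\eps_{J-2}), \]
and Lemma~\ref{lem:conc} gives
$\E[D_t\one_{\cG_J}\,|\,\tau]\lesssim\sqrt{hT_J}$ for typical $\tau$. By
Lemma~\ref{lem:block},
\begin{equation}\label{eq:trade}
\E[R_t^+]\lesssim\sqrt m+\max_\tau\big(\sqrt J+\sqrt{hT_J}\big).
\end{equation}

\emph{The lengths.} Let $\kappa=1+\lfloor\sqrt{N/d}/m\rfloor$. Let $r_j$
be $T-N$ minus the number of stages which precede $I_j$, and set
\[ T_j^*=\max(\kappa\tau,\lfloor r_j/2\rfloor),\qquad
   T_j=\min(2T_{j-1},T_j^*). \]
Clearly $\tau\leq T_j\leq2T_{j-1}$. If $T_{j-1}\leq\kappa\tau$, then
$T_j\geq T_{j-1}$. Otherwise $2\leq T_{j-1}\leq r_{j-1}/2$, so that
$r_j\geq T_{j-1}$ and $T_j\geq\lfloor T_{j-1}/2\rfloor$. Thus
\eqref{eq:len} holds.

Let $\tau$ be typical and $T-N\leq t\leq T$. A block longer than
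$\kappa\tau$ ends before stage $T-N$. Consequently
$hT_J\leq4\kappa m\lesssim m+\sqrt{N/d}$.

We now bound $J$. The sequence $(T_j^*)$ is nonincreasing, so the
lengths double until $T_j=T_j^*$, and this equality holds from then on.
At most $\log_2(T/\tau)\leq\log_2n$ blocks of the doubling phase start
before $t$. Afterwards, $r_{j+1}\leq2r_j/3$ as long as $r_j>2\tau$,
which accounts for $O(\log n)$ blocks. At most $N+2\tau$ stages then
remain, in blocks of length $\kappa\tau$. Since $\tau\geq m/(2h)\geq
md/2$,
\[ J\lesssim\log n+\frac N{\kappa\tau}\lesssim\log n+\sqrt{N/d}. \]
Inserting both bounds in \eqref{eq:trade} proves the theorem. \qed

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:low}
There is an absolute constant $n_0$ with the following property. For
each $d\geq2$, there is a distribution such that every strategy
satisfies, for all $T\geq n_0d$ and $0\leq N\leq T$,
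\[ \max_{T-N\leq t\leq T}\E[R_t^+]\gtrsim\sqrt{\log(T/d)}+(N/d)^{1/4}. \]
\end{theorem}

To keep the loads balanced, the decision maker has to move away from
$a^*$. These moves create a martingale term in the regret, and we bound
its variance from below. The next lemma, a variant of Burkholder's
weak-type inequality \cite{burk}, converts such a bound into a bound on
the positive part.

\begin{lemma}\label{lem:mart}
Let $W$ be a martingale with $W_0=0$, increments in $[-1,1]$ and
predictable quadratic variation $V$. Assume that
$V_T\geq\sum_kc_k\one_{E_k}$, for finitely many constants $c_k\geq0$ and
events $E_k$ of probability at least $1/2$. Then
$\sum_kc_k\lesssim(1+\E[W_T^+])^2$.
\end{lemma}

\begin{proof}
Let $A=1+32\,\E[W_T^+]$, and let $\sigma$ be the first time at which
$|W_t|\geq A$. By Doob's inequality,
$\P[\sigma\leq T]\leq\E|W_T|/A=2\,\E[W_T^+]/A\leq1/16$. Moreover,
$\E[V_{\sigma\wedge T}]=\E[W_{\sigma\wedge T}^2]\leq4A^2$. Markov's
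inequality then gives $\P[V_T>64A^2]\leq1/8$.

Let $c=\sum_kc_k$. The variable $\sum_kc_k\one_{E_k}$ is at most $c$ and
has mean at least $c/2$, so it is at least $c/3$ with probability at
least $1/4$. Hence $c/3\leq64A^2$.
\end{proof}

We also use the following bound, valid for $0<\theta\leq1/2$:
\begin{equation}\label{eq:atom}
\max_j\P[\mathrm{Bin}(k,\theta)=j]\leq(k\theta)^{-1/2}.
\end{equation}
It follows by Fourier inversion, as the characteristic function has
modulus at most $e^{-k\theta s^2/\pi^2}$ at $s\in[-\pi,\pi]$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\theta=1/d$. Machine $1$ has i.i.d.\ Bernoulli losses $b_t$ of mean
$\theta$, and every other machine has the constant loss $(d-1)\theta$.
We include the internal randomness of the strategy in the initial
$\sigma$-field. Set $u_t=x_t^1-1/2$ and
\[ S_t=\sum_{s\leq t}(b_s-\theta),\quad
   W_t=\sum_{s\leq t}u_s(b_s-\theta),\quad
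   U_t=\theta\sum_{s\leq t}u_s,\quad X_t=\frac{S_t}4+U_t. \]
The load of machine $1$ is $\theta t/2+S_t/2+U_t+W_t$. The average load
of the other machines is $\theta t/2-U_t$. Using \eqref{eq:var} with
$a_1=1/2$ and equal weights on the other machines, we get
$C(L_t)\leq\theta t/2+S_t/4$. Therefore
\[ R_t\geq\max(X_t+W_t,\,-X_t)\geq W_t/2. \]
Let $\rho=\max_{T-N\leq t\leq T}\E[R_t^+]$. Since $W$ is a martingale
and $|X_t|\leq R_t^++W_t^-$, we have
\[ \E[W_t^-]=\E[W_t^+]\leq2\rho,\qquad\E|X_t|\leq3\rho\qquad
   (T-N\leq t\leq T). \]
The predictable quadratic variation of $W$ satisfies
$V_T\geq\frac\theta2\sum_{t\leq T}u_t^2$.

Let $k_0=\lceil2000^2(1+\rho)^2/\theta\rceil$. We claim that for
$T-N\leq t\leq T$ and $k_0\leq k\leq t$, the event
\[ E_{t,k}=\big\{|U_t-U_{t-k}|\geq\sqrt{\theta k}/128\big\} \]
has probability at least $1/2$. Indeed, $U_t-U_{t-k}=X_t-Z$ with
$Z=X_{t-k}+(S_t-S_{t-k})/4$. Conditioning on the first $t-k$ stages and
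using \eqref{eq:atom}, we obtain
\[ \P\big[|Z|\leq\sqrt{\theta k}/64\big]
   \leq\frac{\sqrt{\theta k}/8+1}{\sqrt{\theta k}}\leq\frac14. \]
Markov's inequality gives $\P[|X_t|>\sqrt{\theta k}/128]\leq1/4$, and
the claim follows.

We first apply the claim to the $\lfloor N/k_0\rfloor$ disjoint
intervals of length $k_0$ which end at $T,T-k_0,\dots$ On $E_{t,k_0}$,
the Cauchy--Schwarz inequality gives
$\theta\sum_{t-k_0<s\leq t}u_s^2\geq128^{-2}$. By Lemma~\ref{lem:mart},
$\lfloor N/k_0\rfloor\lesssim(1+\rho)^2$, and hence
\[ N/d\lesssim(1+\rho)^4. \]

We next apply it to the nested intervals which end at $T$. Hardy's
inequality \cite[Theorem 326]{hlp} states that
$\sum_k\big((y_1+\dots+y_k)/k\big)^2\leq4\sum_ky_k^2$. Used backward in
time, it gives
\[ V_T\geq\frac18\sum_{k=1}^T\frac{(U_T-U_{T-k})^2}{\theta k^2}
   \geq\sum_{k_0\leq k\leq T}\frac{\one_{E_{T,k}}}{8\cdot128^2\,k}. \]
By Lemma~\ref{lem:mart}, $\log(T/k_0)\lesssim(1+\rho)^2$, which is also
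true if $k_0>T$. Since $k_0\lesssim d(1+\rho)^2$, we get
\[ \log(T/d)\lesssim(1+\rho)^2. \]
For $n_0$ large enough this forces $\rho\geq1$, and the theorem follows
from the two bounds.
\end{proof}

\section{When the Cost is an $\ell^p$ Norm}\label{sec:lp}

We now assume $1<p<\infty$. The norm is smooth, so a small imbalance has
only a second-order effect and need not be corrected.

\subsection{Upper Bound on the Regret}

\begin{theorem}\label{thm:upp}
If $n=Td^{-1/q}\geq2$, then $v^{p,d}_{T,N}\lesssim\sqrt{\log n}$ for all
$0\leq N\leq T$.
\end{theorem}

We first supply the missing case of Proposition~\ref{prop:warm}.

\begin{proof}[Proof of Proposition~\ref{prop:warm} for $p<\infty$]
Let $F_t=\|\Lambda_t\|_p$. Choose $x_t$ by Lemma~\ref{lem:leader}(ii)
with $f_i(u)=(\Lambda_{t-1}^i+u)^{p-1}$. By convexity, and because
$\|x_t\|_p\leq1$,
\[ F_t^p-F_{t-1}^p\leq p\sum_if_i(x_t^i)x_t^i\ell_t^i
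   \leq p\,\|\Lambda_{t-1}+x_t\|_p^{p-1}g_t
   \leq p\,(1+F_{t-1})^{p-1}g_t. \]
It follows that $\int_0^{F_t}(z/(1+z))^{p-1}\,dz\leq G_t$. The integrand
is at least $1-p/(1+z)$, so $F_t-p\log(1+F_t)\leq G_t$. This implies
$F_t\leq G_t+O(\log(2+G_t))$, and Lemma~\ref{lem:leader}(i) concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upp}]
We use the block strategy with $T_j=2^j\tau$ and $\xi_j=a(\nu_{j-1})$,
playing uniformly if $\nu_{j-1}$ has a zero coordinate. Since
\[ \frac{\xi_j^i}{a^*_i}
   =\Big(\frac{C(\nu_{j-1})}h\cdot\frac{\mu_i}{\nu_{j-1}^i}\Big)^q, \]
we have $\delta_j\lesssim\eps_{j-1}$ on $\cG_{j-1}$, and
Lemma~\ref{lem:block} applies. Condition on a typical $\tau$. Then
$2^J\tau<T$, so $J\leq\log_2n$.

Let $X_i=\Lambda'_i/(a^*_i\mu_i)$. As $a^*_i\mu_i=h(a^*_i)^{1/p}$, we
have $D_t=h(\cM_p(X)-\cM_1(X))$. On $\cG_J$,
\[ \max_i|X_i-t'|\leq\sum_{j=1}^JT_j\big(\delta_j+(1+\delta_j)\eps_j\big)
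   \lesssim E:=\sum_{j=1}^JT_j(\eps_j+\eps_{j-1}). \]
Minkowski's inequality and Lemma~\ref{lem:conc} give
\[ \E[(hE)^2\,|\,\tau]^{1/2}\lesssim\sum_{j=1}^J\sqrt{hT_j}
   \lesssim\sqrt{hT_J}. \]
If $J=1$, the first bound in \eqref{eq:means} yields
$\E[D_t\one_{\cG_J}\,|\,\tau]\lesssim\sqrt{hT_1}\lesssim\sqrt m$. If
$J\geq2$, then $t'\geq T_J/2$, and the second bound yields
$\E[D_t\one_{\cG_J}\,|\,\tau]\lesssim1$. In both cases, the bound of
Lemma~\ref{lem:block} is $O(\sqrt{\log n})$.
\end{proof}

\begin{remark}
No upper bound on the horizon is needed. For the makespan, restart the
strategy of Theorem~\ref{thm:up}, with $N=T$, on periods of lengths
$2^kd$, $k\geq1$. Adding the regrets gives
$\E[R_t^+]\lesssim1+(t/d)^{1/4}$ for all $t$. For $p<\infty$, periods of
lengths $\lceil2^{2^k}d^{1/q}\rceil$ give
$\E[R_t^+]\lesssim\sqrt{\log(2+td^{-1/q})}$ for all $t$.
\end{remark}

\subsection{Matching Lower Bound}

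The decision maker is now kept away from $a^*$ for a different reason,
namely that $a^*$ has to be estimated.

\begin{theorem}\label{thm:lowp}
There is a constant $n_0$, depending only on $p$, such that
$v^{p,d}_{T,N}\gtrsim\sqrt{\log n}$ whenever $d\geq2$,
$n=Td^{-1/q}\geq n_0$ and $0\leq N\leq T$.
\end{theorem}

\begin{proof}
Let $\beta=d^{-1/q}/2$, and draw $\theta$ uniformly in
$[\beta/2,\beta]$. Given $\theta$, machine $1$ has i.i.d.\ Bernoulli
losses $b_t$ of mean $\theta$, and every other machine has the constant
loss $\beta(d-1)^{1/q}$. Then
$a^*_1=\phi(\theta):=1/(1+(\theta/\beta)^q)\geq1/2$, so $w_1\geq1/2$.
Moreover $|\phi'|\gtrsim1/\beta$ on $[\beta/2,\beta]$. By
\eqref{eq:lin},
\[ R_T\geq\sum_{t\leq T}\langle x_t-a^*,w\odot\ell_t\rangle=w_1W_T,
   \qquad W_T:=\sum_{t\leq T}(x_t^1-\phi(\theta))(b_t-\theta). \]
Once $\theta$ and the internal randomness of the strategy are included
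in the initial $\sigma$-field, $W$ is a martingale. Let $\hat\theta_k$
minimize $|x_{k+1}^1-\phi(\cdot)|$ over $[\beta/2,\beta]$. Then
\[ V_T\geq\frac\beta4\sum_{k<T}\big(\phi(\hat\theta_k)-\phi(\theta)\big)^2
   \gtrsim\frac1\beta\sum_{k<T}(\hat\theta_k-\theta)^2. \]

Given the internal randomness, $\hat\theta_k$ is a function of
$b_1,\dots,b_k$. Summing over the values of this sequence, we get for
$r>0$
\[ \P\big[|\hat\theta_k-\theta|\leq r\big]\leq\frac{4r}\beta
   \sum_{j=0}^k\ \max_{\vartheta\in[\beta/2,\beta]}
   \P[\mathrm{Bin}(k,\vartheta)=j]. \]
The maximum is attained at $\beta/2$ for $j\leq\beta k/2$, and at
$\beta$ for $j\geq\beta k$. These indices contribute at most $2$ in
total. By \eqref{eq:atom}, the others contribute at most
$(\beta k/2+1)\sqrt{2/(\beta k)}$. For $\beta k\geq1$, the sum is thus
at most $5\sqrt{\beta k}$, and the event
$E_k=\{|\hat\theta_k-\theta|>\sqrt{\beta/k}/40\}$ has probability at
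least $1/2$.

We have shown that $V_T\gtrsim\sum_{1/\beta\leq k<T}\one_{E_k}/k$.
Lemma~\ref{lem:mart} gives $\log(n/4)\lesssim(1+\E[R_T^+])^2$, where the
expectation includes the draw of $\theta$. The same bound therefore
holds for some fixed value of $\theta$.
\end{proof}

\section{The Non-Stochastic Setting}

We return to the makespan and let the losses be arbitrary. The decision
maker is told a number $m\geq1$ such that $C(L_T)\leq m$. Knowledge of
the optimum is a common assumption in competitive scheduling
\cite{aafpw,ar}, where, unlike here, a job is seen before it is
assigned.

\subsection{Upper Bound on the Regret}

We give every machine the same capacity, and allocate in proportion to
the remaining capacity divided by the past loss. The rule is in the
spirit of the re-solving heuristics of stochastic revenue management
\cite{jk}. It turns out to need no stochastic assumption.

\begin{theorem}\label{thm:upadv}
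Let $m\geq1$ and $A=m+15\log(m+2)$. Against every sequence such that
$C(L_T)\leq m$, the strategy
\[ x_t^i\ \propto\ \frac{A-\Lambda_{t-1}^i}{1+L_{t-1}^i} \]
is well defined and guarantees $\|\Lambda_T\|_\infty<A$. In particular,
if $C(L_T)=m$, then $R_T\leq15\log(m+2)$.
\end{theorem}

\begin{proof}
Recall that $M_s=\one+L_s$, and set $r_s=A\one-\Lambda_s$,
$Z_s=\sum_ir_s^i/M_s^i$ and $b_s=\min_iM_s^i$. Then
\begin{equation}\label{eq:res}
r_{s+1}^i=r_s^i\Big(1-\frac{\ell_{s+1}^i}{Z_sM_s^i}\Big).
\end{equation}
We prove by induction on $t\leq T$ that $r_t$ has positive coordinates
and that $Z_tb_t\geq2$. This holds for $t=0$. Assume that it holds for
all $s<t$. By \eqref{eq:res}, $r_{s+1}^i\geq r_s^i/2>0$ for $s<t$.

Let $c=a(M_t)$, and consider for $s\leq t$ the geometric means
\[ P_s=\prod_i(r_s^i)^{c_i},\qquad Q_s=\prod_i(c_iM_s^i)^{c_i}. \]
The sequence $P$ is nonincreasing with $P_0=A$. The sequence $Q$ is
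nondecreasing with $Q_t=C(M_t)\leq\min(b_t,m+1)$. Each of them changes
by a factor at most $2$ per stage. The inequality between arithmetic and
geometric means gives $Z_s\geq P_s/Q_s$. In particular
$Z_tb_t\geq P_t$, and it is enough to prove that $P_t\geq2$.

Fix $s<t$ and let $y=\sum_ic_i\ell_{s+1}^i/M_s^i$. From
$-\log(1-u)\leq u/(1-u)$ and $\log(1+u)\geq u/(1+u)$, we get
\begin{align*}
P_s-P_{s+1}&\leq P_s\log\frac{P_s}{P_{s+1}}
   \leq\frac{P_s}{Z_s}\cdot\frac y{1-1/(Z_sb_s)},\\
Q_{s+1}-Q_s&\geq Q_s\log\frac{Q_{s+1}}{Q_s}\geq\frac{Q_s\,y}{1+1/b_s}.
\end{align*}
Consequently,
\begin{equation}\label{eq:step}
\Big(1-\frac1{Z_sb_s}\Big)(P_s-P_{s+1})\leq
\frac{P_s}{Z_sQ_s}\Big(1+\frac1{b_s}\Big)(Q_{s+1}-Q_s).
\end{equation}
We claim that
\[ Z_sb_s\geq\frac{P_s}2\qquad\text{and}\qquad
   \frac{P_s}{Z_sQ_s}\Big(1+\frac1{b_s}\Big)
   \leq1+\min\Big(1,\frac2{Q_s}\Big). \]
If $b_s\geq Q_s/2$, both inequalities follow from $Z_s\geq P_s/Q_s$ and
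$b_s\geq1$. Otherwise $Q_s>2$, and a machine $i$ with $M_s^i=b_s$ has
load less than $Q_s/2\leq A/2$. Then $Z_sb_s\geq r_s^i\geq A/2\geq
P_s/2$, and the second quantity is at most $(2b_s+2)/Q_s\leq1+2/Q_s$.
This proves the claim.

Since $\min(1,2/Q_s)\leq\min(1,4/Q_{s+1})\leq5/(1+Q_{s+1})$, inequality
\eqref{eq:step} gives
\[ P_s-P_{s+1}-2\log\frac{P_s}{P_{s+1}}\leq
   Q_{s+1}-Q_s+5\log\frac{1+Q_{s+1}}{1+Q_s}. \]
Suppose that $P_t<2$, and sum up to the first index at which $P$ is
smaller than $2$. At this index $P$ is at least $1$, so
\[ A-2-2\log A\leq m+1+5\log(m+2). \]
As $A\leq7(m+2)$, this implies $8\log(m+2)\leq3+2\log7$, which is false
for $m\geq1$.
\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:lowadv}
Let $d\geq2$, $m\geq1$ and $T\geq5md$. For every strategy, there is a
sequence of losses such that $C(L_T)=m$ and
\[ \E[R_T]\geq\frac{\log m}{3000}-1. \]
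\end{theorem}

\begin{proof}
Against a fixed sequence, replacing each $x_t$ by its expectation does
not increase the expected makespan, by convexity. We may thus assume
that the strategy is deterministic, and choose $\ell_t$ knowing $x_t$.

We use the loss vectors $(1,0,\dots,0)$ and $(0,1,\dots,1)$, to which we
attach the durations $\omega=1$ and $\omega=1/(d-1)$ respectively. Let
$s$ be the total duration so far, and $\sigma=4m-s$. Using
\eqref{eq:var} with $a_1=1/2$ and equal weights on the other machines,
we get $C(L)\leq s/4$. Let $\bar\Lambda$ be the average load of machines
$2,\dots,d$, and set
\[ W=2(\Lambda^1+\bar\Lambda)-s,\qquad Y=2(\Lambda^1-\bar\Lambda),
   \qquad\Phi=W+\frac{Y^2}{32\sigma}. \]
Then
\begin{equation}\label{eq:advlow}
4(\|\Lambda\|_\infty-m)\geq W+|Y|-\sigma.
\end{equation}
Write $x_t^1=(1+u)/2$ with $|u|\leq1$. The first vector changes $(W,Y)$
by $(u,1+u)$, and the second by $-\omega(u,1-u)$.

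Nature plays as long as $\sigma\geq2$ and $|Y|\leq4\sigma$. Consider
such a stage, and denote the new values by primes. Let
$\gamma=1/(32\sigma)$ and $v=2\gamma Y$, so that $|v|\leq1/4$. From
$1/\sigma'\geq1/\sigma+\omega/\sigma^2$ and $(Y')^2\geq Y^2/2-4$, we
obtain
\[ \Phi'-\Phi\geq\omega\Big(\alpha+4v^2-\frac1{8\sigma^2}\Big), \]
where, for the first and the second vector respectively, $\alpha$ equals
\[ \alpha_1=u(1+v)+v+\gamma(1+u)^2,\qquad\alpha_2=-u(1-v)-v. \]
If $u<-1/2$, then $\alpha_2\geq1/8$. If $u\geq-1/2$, then
\[ \frac{1-v}2\,\alpha_1+\frac{1+v}2\,\alpha_2
   =\frac{1-v}2\,\gamma(1+u)^2-v^2\geq\frac{3\gamma}{32}-v^2. \]
In both cases Nature can ensure $\alpha\geq3\gamma/32-v^2$. Since
$\sigma'\geq\sigma/2$, this gives
\[ \Phi'-\Phi\geq\frac3{2048}\log\frac\sigma{\sigma'}
   -\frac18\Big(\frac1{\sigma'}-\frac1\sigma\Big). \]

When Nature stops, we have $\sigma\geq1$ and
$\Phi\geq\frac3{2048}\log(4m/\sigma)-\frac18$. We also have
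$|Y|\leq4(\sigma+1)+2\leq10\sigma$, so that $W\geq\Phi-|Y|/2$. Either
$\sigma<2$ or $|Y|>4\sigma$, and in both cases
$|Y|/2-\sigma\geq\log\sigma-3$. By \eqref{eq:advlow},
\[ 4(\|\Lambda\|_\infty-m)\geq\Phi+\log\sigma-3
   \geq\frac3{2048}\log(4m)-4. \]
At most $4m(d-1)$ stages have been used, and $C(L)\leq m$. Each loss
vector $\one$ increases $C$ by at least $1/d$. By continuity, at most
$md+1$ further stages therefore bring $C$ to exactly $m$, and they do
not decrease the makespan. The remaining losses are set to zero.
\end{proof}

\subsection{Discussion}

The stochastic lower bounds come from a centered martingale. They
concern $\E[R_t^+]$, and say nothing about the signed mean $\E[R_t]$,
which is a weaker criterion. The constants in Section~\ref{sec:lp}
depend on $p$, and we have not described how the rate for an unknown
horizon passes from $\sqrt{\log n}$ to $n^{1/4}$ as $p$ grows. Finally,
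our algorithms observe the whole loss vector and split the work
fractionally. The effect of the horizon when jobs are indivisible is not
addressed here.

\end{document}
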